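# Value-at-Risk Optimization with Gaussian Processes: Optimal Regret in Environments of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for Bayesian optimization of *value-at-risk* (VaR) grow with the information gain of the joint input, so they can be nearly linear when the environmental variable is high-dimensional. We remove this dependence under a Gaussian process prior and determine the optimal exponents. The prior must be twice differentiable in the optimization variable and contain a random linear trend. The environment may be any compact metric space. Under a density condition at the quantile, the worst-case Bayesian regret is $\tilde\Theta(T^{3/5})$ if the learner selects the environmental variable and $\tilde\Theta(T^{2/3})$ if it only observes it. For conditional VaR at level $\alpha$, Thompson sampling attains the optimal rate $\tilde\Theta(\sqrt{T/\alpha})$ of the second setting, with no density condition. For Matérn priors with smoothness $\nu>2$ and an environment of dimension at least $2\nu+1$, VaR can be optimized with regret $\tilde O(\sqrt T)$.

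## 1. Introduction

Suppose that a costly black-box function $f(x,z)$ depends on a decision $x\in\mathbb R^d$ and on the value $z\in\mathbb R^{d_z}$ of an environmental random variable $Z$ with known distribution. A risk-averse user wants the $x$ that maximizes the $\alpha$-quantile of $f(x,Z)$, called its *value-at-risk* (VaR), or the mean below that quantile, called its *conditional value-at-risk* (CVaR). Cakmak et al. (2020) approached this by *Bayesian optimization* (BO), placing a *Gaussian process* (GP) prior on $f$ and selecting both $x$ and $z$ in each query.

Nguyen et al. (2021a) gave the first no-regret algorithm, V-UCB. It applies VaR to a pointwise confidence band of $f$ and queries a *lacing value*, a $z$ at which the band contains the resulting interval for VaR. Under a GP prior its regret is $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain over $(x,z)$. Later guarantees for CVaR, Thompson sampling and other risk measures also depend on $\gamma_T$ (Nguyen et al., 2021b; Inatsu et al., 2024; Margraf et al., 2026). For the Matérn-$\nu$ kernel, the resulting exponent $(\nu+d+d_z)/(2\nu+d+d_z)$ tends to one as $d_z$ grows.

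In ordinary BO, $\sqrt{T\gamma_T}$ is nearly minimax over an RKHS ball (Ma & Scarlett, 2026). Under a smooth GP prior it improves to $\tilde O(\sqrt T)$, because the queries concentrate near the maximizer (Scarlett, 2018; Iwazaki, 2025; Takeno & Iwazaki, 2026). That argument does not suffice here, since the VaR of a single $x$ still depends on an entire function of $z$.

Two questions remain. Must the learner pay for learning that function? And how much is gained by selecting $z$? Nguyen et al. (2021a, Remark 1) argue informally that selection helps. Our contributions answer both.

**Firstly**, we construct a confidence bound directly for the risk measure (Section 3.1). It shows that, when $z$ is drawn by the environment, Thompson sampling has regret $\tilde O(\sqrt{T/\alpha})$ for CVaR and $\tilde O(T^{2/3})$ for VaR at almost every level (Section 3.2). No information gain appears.

**Secondly**, we give a multilevel version of lacing that selects $z$ and has regret $\tilde O(T^{3/5})$ under a density condition (Section 3.3).

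**Thirdly**, we prove that all three rates are optimal over our class of priors (Section 3.4). Selecting $z$ therefore lowers the worst-case exponent from exactly $2/3$ to exactly $3/5$.

**Lastly**, we verify our conditions for Matérn priors (Section 3.5). For example, with $\nu=5/2$, $d=3$ and $d_z=6$, the exponent falls from $23/28$ to $1/2$.

## 2. Problem Statement and Background

Let $\mathcal D_x=[0,1]^d$, let $\mathcal D_z$ be a compact metric space, and let $P$ be the known law of $Z$. For $\alpha\in(0,1)$, define
$$F(x,v)\triangleq P(f(x,Z)\le v),\qquad V(x)\triangleq V_\alpha(f(x,Z))\triangleq\inf\{v:F(x,v)\ge\alpha\}.$$

The function $f$ is drawn from a known GP, whose mean need not be zero. In round $t$, the learner selects $x_t$ and observes $f(x_t,z_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. An *active* learner also selects $z_t$. A *passive* learner observes a fresh draw $z_t\sim P$ after selecting $x_t$. The Bayesian regret over $T\ge4$ rounds is
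$$\mathrm{BR}_T\triangleq\mathbb E\sum_{t=1}^T\Big(\max_xV(x)-V(x_t)\Big),$$
and likewise for other risk measures. Here $\mathbb P$ and $\mathbb E$ include the randomness of $f$.

Consider the Banach space of functions that are jointly continuous together with their first two derivatives in $x$, with norm
$$\|g\|_*\triangleq\sup_{x,z}\max\{|g|,\ |\nabla_xg|,\ \|\nabla_x^2g\|_{\rm op}\}.$$

**Assumption 1.** $f$ is a Gaussian element of this space, and $\mathbb E\|f\|_*\le B$.

**Assumption 2.** For some $\tau>0$, $f$ has the law of $f^\circ(x,z)+\tau\langle W,x\rangle$, where $W\sim\mathcal N(0,I_d)$ is independent of $f^\circ$.

Both are assumed throughout. They hold for Matérn kernels with $\nu>2$. Adding a linear kernel in $x$ enforces Assumption 2 for any other prior. Unless stated otherwise, constants $c,C>0$ depend only on $(d,B,\tau,\sigma)$.

Let $H$ be the RKHS of the prior. We use four standard facts (Bogachev, 1998).

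**(G1)** The posterior after $t$ adaptive queries is Gaussian, with RKHS norm
$$\|g\|_t^2=\|g\|_H^2+\sigma^{-2}\sum_{s\le t}g(x_s,z_s)^2.$$

**(G2)** If a measurable functional of a Gaussian element is $w$-Lipschitz along its RKHS, it deviates from its mean by more than $uw$ with probability at most $2e^{-u^2/2}$.

**(G3)** Assumption 1 gives $\|g\|_*\le3B\|g\|_H$. Hence $\|f\|_*\le M\triangleq C\sqrt{\log T}$ with probability at least $1-T^{-3}$. By Cauchy–Schwarz, an event of probability at most $CT^{-2}$ contributes $O(1)$ to $\mathrm{BR}_T$.

**(G4)** If $\|\sum_i\xi_ig_i\|_H\le|\xi|$ for all $\xi\in\mathbb R^n$, then $f$ has the law of $f^\circ+\sum_i\xi_ig_i$, with independent standard normal $\xi_i$ that are independent of $f^\circ$.

## 3. BO of VaR without Information Gain

### 3.1. A Confidence Bound of a Risk Measure and the Selection of $x_t$

A *risk measure* is a nondecreasing map $\rho:C(\mathcal D_z)\to\mathbb R$ with $\rho(y+c)=\rho(y)+c$ for constants $c$. It is automatically 1-Lipschitz in the supremum norm. We call it *$L$-stable* if
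$$|\rho(y)-\rho(y')|\le L\|y-y'\|_{L^2(P)}.$$
Necessarily $L\ge1$. Write $\rho_x(f)\triangleq\rho(f(x,\cdot))$.

Our main example is the average of VaR over a window of levels:
$$\rho^{\alpha,\eta}(y)\triangleq\frac1\eta\int_{\alpha-\eta}^{\alpha}V_s(y(Z))\,ds,\qquad0<\eta\le\alpha.$$
It is $\eta^{-1/2}$-stable, by Cauchy–Schwarz and because the quantile coupling minimizes $L^2$ distance. The choice $\eta=\alpha$ gives CVaR.

For an $L$-stable $\rho$, define a seminorm and a *width* by
$$|y|_\rho\triangleq\inf_{y=y_1+y_2}\big(L\|y_1\|_{L^2(P)}+\|y_2\|_\infty\big),\qquad w_t(x)\triangleq\sup_{\|g\|_{t-1}\le1}|g(x,\cdot)|_\rho .$$

*Thompson sampling* draws $\tilde f_t$ from the current posterior and selects $x_t\in\arg\max_x\rho_x(\tilde f_t)$ by a fixed measurable rule.

**Lemma 1.** *Let $\beta=C\sqrt{\log T}$. For each $t$, with probability at least $1-T^{-2}$,*
$$|\rho_x(f)-\rho_x(\tilde f_t)|\le\beta\,\big(w_t(x)+1/T\big)\qquad\forall x\in\mathcal D_x.$$

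**Example 1.** Suppose that $Z$ is uniform on $n$ points whose values at $x$ are independent standard normals. Before any query, applying CVaR to the pointwise band gives an interval whose length does not decrease with $n$. In contrast, $w_1(x)\le(\alpha n)^{-1/2}$. The width accounts for the cancellation of errors at different $z$.

### 3.2. Regret When the Environment Draws $z_t$

For an integer $1/r$, divide $\mathcal D_x$ into closed cubes of side $r$, called *$r$-cubes*. Widths shrink quickly within each cube, and few cubes are nearly optimal.

**Lemma 2.** *For any passive learner, the following holds with probability at least $1-T^{-2}$. For every $r$ and every set $I$ of $n$ rounds whose $x_t$ lie in one $r$-cube,*
$$\sum_{t\in I}w_t(x_t)\le CL\sqrt n\log T+Cnr^2\sqrt{\log T}.$$

**Lemma 3.** *For any risk measure, let $N(r,\Delta)$ be the number of $r$-cubes containing an $x$ with $\rho_x(f)\ge\max_{x'}\rho_{x'}(f)-\Delta$. Then $\mathbb EN(r,\Delta)\le C(1+\sqrt\Delta/r)^d$.*

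Lemmas 1–3 are proved in Appendix A, and Appendix B combines them as follows.

**Theorem 1.** *For every $L$-stable risk measure, passive Thompson sampling satisfies*
$$\mathrm{BR}_T\le CL\sqrt T(\log T)^{(d+6)/4}.$$
*In particular, its regret for CVaR is $\tilde O(\sqrt{T/\alpha})$.*

If $\mathcal D_z$ is finite, VaR itself is $L$-stable with $L=(\min_zP(z))^{-1/2}$. For general $\mathcal D_z$, we use a window of levels. Let $\phi(s)\triangleq\mathbb E\max_xV_s(f(x,Z))$.

**Corollary 1.1.** *Passive Thompson sampling run on $\rho^{\alpha,\eta}$ has VaR regret at most*
$$C\sqrt{T/\eta}\,(\log T)^{(d+6)/4}+T\big(\phi(\alpha)-\phi(\alpha-\eta)\big).$$
*With $\eta=\min\{\alpha/2,T^{-1/3}\}$, this is $\tilde O(T^{2/3})$ for every $P$ and Lebesgue-almost every $\alpha$, with a constant that also depends on $\alpha$ and $\phi$.*

Indeed, $V_{\alpha-\eta}\le\rho^{\alpha,\eta}\le V_\alpha$ gives the first claim. The second follows because the monotone function $\phi$ is differentiable almost everywhere.

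### 3.3. Multilevel Lacing and the Selection of $z_t$

We now impose the usual condition of quantile estimation, that the density near the quantile is bounded above and below.

**Assumption 3.** For some $\Lambda\ge1$, with probability at least $1-T^{-2}$, every $x$ satisfies:

1. $P(|f(x,Z)-V(x)|\le b)\le\Lambda b$ for all $b\ge1/T$.
2. $F(x,V(x)+b)\ge\alpha+b/\Lambda$ and $F(x,V(x)-b)\le\alpha-b/\Lambda$ for all $b\in(0,1]$.

Part 2 gives $\phi(\alpha)-\phi(\alpha-\eta)\le2\Lambda\eta+C/T$ for $\eta\le1/(2\Lambda)$. So the passive rate $T^{2/3}$ holds at this particular $\alpha$. We also consider a stronger, optional condition.

**Assumption 4.** With probability at least $1-T^{-2}$, there is a function $\bar F(x,v)$ satisfying $|\bar F-F|\le\Lambda/T$, $|\partial_v\bar F|\le\Lambda$ and $\|\nabla_x^2\bar F\|_{\rm op}\le\Lambda$ everywhere.

Our algorithm keeps measuring a value $z$ only while its confidence interval meets that of VaR, which relaxes the lacing condition of Nguyen et al. (2021a). It measures many values coarsely and few accurately. This combination of multilevel sampling and selective refinement comes from nested simulation (Elfverson et al., 2016; Giles & Haji-Ali, 2019). We share the measurements among all candidates in a cube by means of a barycentric spanner (Awerbuch & Kleinberg, 2008).

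Divide all observations by $M$, so that $\|f\|_*\le1$ with high probability. For the rest of this subsection, $f$, $F$ and $V$ refer to the rescaled function. Let $\lambda$ be the smallest power of two exceeding $C_0\Lambda\log T$, for a large constant $C_0$. Assumptions 3 and 4 then carry over with $\lambda$ in place of $\Lambda$.

A *spanner* of a finite set $X\subset\mathbb R^d$ consists of the vertices $x^{(j)}\in X$ of a simplex of maximal volume in the affine hull of $X$. There are at most $d+1$ of them. By Cramer's rule, every $x\in X$ equals $\sum_j\theta_j(x)x^{(j)}$ with $\sum_j\theta_j(x)=1$ and $|\theta_j(x)|\le1$.

**Subroutine $\mathrm{Lace}(X,J,a)$.** The inputs are a finite set $X$, an interval $J$ and an accuracy $a=2^{-K}$. Put $a_k=2^{-k}$.

To *measure $z$ at level $k$*, average $\lambda4^k$ fresh observations at each $(x^{(j)},z)$, obtaining $\bar y_j$. Then set $\hat f_k(x,z)=\sum_j\theta_j(x)\bar y_j$.

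A *run of depth $k$* draws $z\sim P$ and measures it at levels $0,1,\dots,k$. It stops early after level $l$ if, for every $x\in X$, the interval $[\hat f_l(x,z)-a_l,\hat f_l(x,z)+a_l]$ misses $J$. All later estimates are then set equal to $\hat f_l$.

Put $I_k(x,v)=\mathbb 1\{\hat f_k(x,z)\le v\}$ and $I_{-1}=0$. For each $k\le K$, perform $m_k=\lambda^7a_k/a^2$ independent runs of depth $k$, and return
$$\hat F(x,v)=\sum_{k=0}^K\frac1{m_k}\sum_{\text{runs of depth }k}\big(I_k(x,v)-I_{k-1}(x,v)\big).$$

**Algorithm 1 (multilevel lacing).** Start with $\mathcal X=\{0,1/T,\dots,1\}^d$, $\hat v=0$ and $\epsilon=1$. While $\epsilon>T^{-2/5}$:

1. Set $a=\epsilon/\lambda^3$, $u=\epsilon/10$, $1/r=\lceil(d+1)/\sqrt a\rceil$ and $J=[\hat v-2\epsilon,\hat v+2\epsilon]$.
2. Partition $\mathcal X$ according to the $r$-cubes. Call $\mathrm{Lace}(X,J,a)$ on each nonempty part $X$.
3. Let $\hat V(x)$ be the smallest $v\in\{\hat v+ju:j\in\mathbb Z,\ |j|\le20\}$ with $\hat F(x,v)\ge\alpha$. If there is none, use the largest $v$ in this set.
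4. Set $\hat v\leftarrow\max_{\mathcal X}\hat V$, keep the $x$ with $\hat V(x)\ge\hat v-3u$, and halve $\epsilon$.

Afterwards, play any remaining $x$. The algorithm halts after $T$ queries.

The *interpolating variant* continues while $\epsilon>T^{-1/2}$. In step 2, it calls $\mathrm{Lace}(\{x^{(j)}\},J,a)$ for each spanner point of $X$ and sets $\hat F(x,v)=\sum_j\theta_j(x)\hat F(x^{(j)},v)$.

**Theorem 2.** *Under Assumption 3, Algorithm 1 satisfies $\mathrm{BR}_T\le(C\Lambda\log T)^C\,T^{3/5}$. Under Assumptions 3 and 4, the interpolating variant satisfies $\mathrm{BR}_T\le(C\Lambda\log T)^C\sqrt T$.*

The proof is in Appendix C.

### 3.4. The Exponents Cannot Be Improved

**Theorem 3.** *Fix $d$, $\alpha$ and $\sigma$. There are constants $B,\Lambda,c>0$ such that, for all large $T$, each of the following holds for some prior satisfying Assumptions 1–3 with $\tau=1$:*

*(a) Every active learner has VaR regret at least $c\,T^{3/5}(\log T)^{-6/5}$.*

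*(b) Every passive learner has VaR regret at least $c\,T^{2/3}(\log T)^{-1}$.*

*Moreover:*

*(c) Whenever $\alpha T\ge\sigma^2$, some prior satisfying Assumptions 1 and 2, with $\tau=1$ and $B$ depending only on $d$, forces every passive learner to have CVaR regret at least $c'\sigma\sqrt{T/\alpha}$. Here $c'>0$ is absolute.*

The proof is in Appendix D. Its key observation is that VaR converts roughness in $z$ into roughness in $x$. If $Z$ is uniform on the circle and $h$ is $\pi$-periodic and $\frac12$-Lipschitz, then the median of $\sin(Z-x)+h(Z)$ is exactly $h(x)$. A function that is analytic in $x$ can thus hide about $\epsilon^{-1/2}$ independent bumps of height $\epsilon$ near its optimum.

### 3.5. Matérn Priors

**Theorem 4.** *Let $f$ be a centered Matérn GP on $[0,1]^{d+d_z}$ with $\nu>2$. Let $Z$ have a density on $[0,1]^{d_z}$ that is bounded above and away from zero. Then Assumptions 1 and 2 hold, and for every $\alpha\in(0,1)$ the VaR regret satisfies:*

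| Environment | Algorithm | $\mathrm{BR}_T$ |
|---|---|---|
| any $d_z$ | passive Thompson sampling (Corollary 1.1) | $\tilde O(T^{2/3})$ |
| $d_z\ge\nu$ | Algorithm 1 | $\tilde O(T^{3/5})$ |
| $d_z\ge2\nu+1$ | interpolating variant | $\tilde O(\sqrt T)$ |

*Here constants may depend on the kernel, the dimensions, $P$, $\alpha$ and $\sigma$.*

The proof is in Appendix E. A high-dimensional environment helps because $F$ then averages many local fluctuations of $f$, which makes it smooth.

## 4. Conclusion

For GP priors that are smooth in $x$ and contain a random linear trend, the regret exponents of risk-averse BO need not grow with either dimension. Under a density condition, the optimal exponent for VaR is $3/5$ when $z$ is selected and $2/3$ when it is only observed. For CVaR, observation alone gives $1/2$.

The lower bounds are worst-case over the class and use priors that depend on $T$. We have not determined the optimal exponent for a fixed Matérn prior with $d_z<2\nu+1$. The logarithmic factors in Theorem 2 are large, and Algorithm 1 has not been tested empirically.

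## A. Proofs of Lemmas 1–3

### A.1. Proof of Lemma 1

The two Lipschitz properties of $\rho$ give
$$|\rho_x(f+g)-\rho_x(f)|\le|g(x,\cdot)|_\rho\le w_t(x)\|g\|_{t-1}.$$
Given the history, $f$ and $\tilde f_t$ have the same Gaussian law. Apply (G1) and (G2) to both at each point of a grid of spacing $1/T$, and take a union bound.

To pass from the grid to $\mathcal D_x$, use (G3). With probability at least $1-2T^{-3}$, both $\rho_x(f)$ and $\rho_x(\tilde f_t)$ are $M$-Lipschitz in $x$. The width $w_t$ is always $3B$-Lipschitz. ∎

### A.2. Proof of Lemma 2

**Step 1.** We show that, with probability at least $1-T^{-2}$,
$$\sum_{s\le t}\|g(x_s,\cdot)\|_{L^2(P)}^2\le C\log T\,\|g\|_t^2\qquad\forall t\le T,\ g\in H.\tag{1}$$
The argument follows Tropp (2012) and Hsu et al. (2012).

Let $X_s$ be the operator on $H$ with quadratic form $g(x_s,z_s)^2/(9B^2)$. By (G3), it is positive semidefinite with trace at most one. Let $\bar X_s$ be its conditional mean given the history and $x_s$. Put $\kappa=1-1/e$ and $Y_t=\sum_{s\le t}(\kappa\bar X_s-X_s)$.

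First compress these operators to a fixed finite-dimensional subspace. Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$$
for fixed symmetric $A$ and random symmetric $X$. Since $e^{-X_s}\preceq I-\kappa X_s$, the logarithm of the conditional mean of $e^{-X_s}$ is at most $-\kappa\bar X_s$. Hence $\operatorname{tr}e^{Y_t}$ is a supermartingale, and
$$\mathbb E\operatorname{tr}(e^{Y_t}-I-Y_t)\le-\mathbb E\operatorname{tr}Y_t\le T.$$

The function $e^y-1-y$ is nonnegative, and it is increasing for $y>0$. Markov's inequality therefore gives $\mathbb P(\lambda_{\max}(Y_t)>5\log T)\le2T^{-4}$. This bound does not depend on the subspace, so it extends to $H$ by taking an increasing sequence of subspaces with dense union. A union bound over $t$ proves (1).

**Step 2.** Assume (1). Let $x_Q$ be the center of the cube, and put $\varphi(x)=(1,x-x_Q)$ and $\varphi_s=\varphi(x_s)$. Fix $t\in I$ and $g$ with $\|g\|_{t-1}\le1$. By Taylor's theorem and (G3), on the cube,
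$$g(x,z)=\langle\varphi(x),G(z)\rangle+e(x,z),\qquad|G|\le C,\quad|e|\le Cr^2.$$

With sums over $s\in I$, $s<t$, define
$$A_t=I_{d+1}+\sum_s\varphi_s\varphi_s^\top,\qquad p=A_t^{-1}\varphi_t,\qquad c_s=\langle\varphi_s,p\rangle,\qquad\ell_t^2=\langle\varphi_t,p\rangle.$$
Then $\varphi_t=p+\sum_sc_s\varphi_s$ and $\ell_t^2=|p|^2+\sum_sc_s^2$. Consequently,
$$g(x_t,\cdot)=\sum_sc_sg(x_s,\cdot)+\Big[\langle p,G\rangle+e(x_t,\cdot)-\sum_sc_se(x_s,\cdot)\Big].$$
Bound the first term in $L^2(P)$ by Cauchy–Schwarz and (1), and bound the bracket in the supremum norm. This gives
$$w_t(x_t)\le CL\sqrt{\log T}\,\ell_t+Cr^2(1+\sqrt n\,\ell_t).$$

Adding $\varphi_t\varphi_t^\top$ multiplies $\det A_t$ by $1+\ell_t^2$, and $\ell_t^2\le1+d$. Thus $\sum_{t\in I}\ell_t^2\le C\log T$, and so $\sum_{t\in I}\ell_t\le C\sqrt{n\log T}$. Summing over $t\in I$ proves the lemma. ∎

### A.3. Proof of Lemma 3

We use Minty's change of variables, which Carlier et al. (2023) apply in a similar way in optimal transport.

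Condition on $f^\circ$ in Assumption 2. Then $\rho_x(f)=U(x)+\tau\langle W,x\rangle$ for a fixed continuous $U$. For a cube $Q$ with center $x_Q$, let $S_Q$ be the closed set of values of $W$ for which $Q$ contains a $\Delta$-maximizer.

Let $x\in Q$ and $x'\in Q'$ be $\Delta$-maximizers for $w$ and $w'$, respectively. Adding the two optimality inequalities gives $\tau\langle w-w',x-x'\rangle\ge-2\Delta$. If also $w+x_Q=w'+x_{Q'}$, then $R=|x_Q-x_{Q'}|$ satisfies $R^2-\sqrt d\,rR\le2\Delta/\tau$. Hence $R\le\sqrt d\,r+\sqrt{2\Delta/\tau}$.

It follows that each point of $\mathbb R^d$ lies in at most $m=C(1+\sqrt\Delta/r)^d$ of the sets $S_Q+x_Q$. Writing $p$ for the standard normal density,
$$\sum_Q\mathbb P(W\in S_Q)=\sum_Q\int_{S_Q+x_Q}p(y-x_Q)\,dy\le m\int\sup_{x\in[0,1]^d}p(y-x)\,dy\le2^dm.\qquad∎$$

## B. Proof of Theorem 1

Let $x_*$ maximize $\rho_x(f)$, selected by the same rule as $x_t$. Put $\bar w_t=w_t+1/T$ and
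$$r_t=\rho_{x_*}(f)-\rho_{x_t}(f)\ge0,\qquad\tilde r_t=\rho_{x_t}(\tilde f_t)-\rho_{x_*}(\tilde f_t)\ge0.$$
On the event $\mathcal E_t$ of Lemma 1, we have $r_t+\tilde r_t\le\beta(\bar w_t(x_*)+\bar w_t(x_t))$.

As in Russo & Van Roy (2014), $f$ and $\tilde f_t$ are exchangeable given the history. Swapping them preserves $\mathcal E_t$, exchanges $x_*$ with $x_t$, and exchanges $r_t$ with $\tilde r_t$. Hence
$$
\begin{aligned}
\mathbb E[r_t;\mathcal E_t]&=\tfrac12\,\mathbb E[r_t+\tilde r_t;\mathcal E_t]\\
&\le\mathbb E\big[r_t+\tilde r_t;\ \mathcal E_t,\ \bar w_t(x_t)\ge\bar w_t(x_*)\big]\\
&\le2\beta\,\mathbb E\big[\bar w_t(x_t);\ r_t\le2\beta\bar w_t(x_t)\big].
\end{aligned}\tag{2}
$$

Fix $\epsilon\in[2/T,3B+1]$. Consider the rounds with $\epsilon<\bar w_t(x_t)\le2\epsilon$ and $r_t\le2\beta\bar w_t(x_t)$. Choose $r^2$ of order $\epsilon/\sqrt{\log T}$, small enough that the second term in Lemma 2 is at most $n\epsilon/4$.

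These rounds have $w_t(x_t)>\epsilon/2$. On the event of Lemma 2, each $r$-cube therefore contains at most $CL^2\epsilon^{-2}\log^2T$ of them. They occupy at most $N(r,4\beta\epsilon)$ cubes, and Lemma 3 gives $\mathbb EN(r,4\beta\epsilon)\le C(\log T)^{d/2}$.

Sum over $\epsilon=\epsilon_0,2\epsilon_0,4\epsilon_0,\dots$, noting that $\bar w_t\le3B+1$. By (2) and (G3),
$$\mathrm{BR}_T\le C\beta\Big(1+\epsilon_0T+L^2(\log T)^{2+d/2}/\epsilon_0\Big).$$
Take $\epsilon_0=L(\log T)^{1+d/4}/\sqrt T$. ∎

## C. Proof of Theorem 2

We may assume $\lambda^3\le\sqrt T$, since otherwise the bounds are trivial. Then $a\ge1/T$ and $K+1\le\lambda$ in every phase. We work in rescaled units and fix an $f$ with $\|f\|_*\le1$ that satisfies the relevant assumptions. By (G3), all other $f$ contribute $O(1)$.

We analyze an idealized process that has no time limit and clips each level-$k$ noise average to $\pm a_k/(2d+2)$. Clipping changes a given average with probability at most $2e^{-c\lambda}\le T^{-4}$. The real and idealized processes thus agree for the first $T$ queries, except with probability $T^{-3}$.

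The *invariant* at the start of a phase is that $\mathcal X$ contains a maximizer of $V$ over the initial grid, and that $|V(x)-\hat v|\le\epsilon$ for all $x\in\mathcal X$. It holds initially.

**Lemma 4.** *Suppose that the invariant holds and that $X\subset\mathcal X$ lies in an $r$-cube. For each $x\in X$ and $v\in J$, with probability at least $1-2e^{-\lambda^2/12}$, the output of $\mathrm{Lace}(X,J,a)$ satisfies*
$$F(x,v-a)-a\le\hat F(x,v)\le F(x,v+a)+a.\tag{3}$$
*The expected number of queries is at most $C\lambda^{13}a^{-2}(1+\operatorname{diam}(X)/a)$.*

*Proof.* Taylor expansion around $x$ gives
$$\Big|f(x,z)-\sum_j\theta_j(x)f(x^{(j)},z)\Big|\le(d+1)dr^2/2\le a/2.$$
With clipping, $|\hat f_k-f|\le a_k$ at every level that is measured. If a run stops early, its estimate and $f(x,z)$ lie on the same side of $J$. In both cases,
$$\mathbb 1\{f(x,z)\le v-a_k\}\le I_k(x,v)\le\mathbb 1\{f(x,z)\le v+a_k\}.$$
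The mean of $\hat F(x,v)$ telescopes to the mean of $I_K(x,v)$, which therefore lies in $[F(x,v-a),F(x,v+a)]$.

For $k\ge1$, the event $I_k\ne I_{k-1}$ requires $|f(x,z)-V(x)|\le2a_k+3\epsilon$. By Assumption 3 and $\epsilon\le\lambda^3a_k$, its probability is at most $5\lambda^4a_k$. This bound is trivial for $k=0$. So the variance of $\hat F(x,v)$ is at most
$$\sum_{k\le K}5\lambda^4a_k/m_k\le5a^2/\lambda^2.$$
Each centered summand has magnitude at most $2a/\lambda^7$. Bernstein's inequality gives (3).

A run reaches level $l\ge1$ only if $|f(x',z)-\hat v|\le4a_l+2\epsilon$ for some $x'\in X$. For a fixed $x\in X$, this implies
$$|f(x,z)-V(x)|\le4a_l+3\epsilon+\operatorname{diam}(X),$$
which has probability at most $\lambda(7\lambda^3a_l+\operatorname{diam}(X))$. Level $l$ costs at most $(d+1)\lambda a_l^{-2}$ queries. A run of depth $k$ thus has expected cost at most $C\lambda^5(a_k^{-1}+\operatorname{diam}(X)a_k^{-2})$. Multiply by $m_k$ and sum over $k$. ∎

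**The invariant is preserved.** Suppose that (3) holds for all candidates and thresholds used in a phase. We claim that
$$v\ge V(x)+u\ \Rightarrow\ \hat F(x,v)\ge\alpha,\qquad v\le V(x)-u\ \Rightarrow\ \hat F(x,v)<\alpha.\tag{4}$$

For Algorithm 1, this follows from (3) and Assumption 3, because $(u-a)/\lambda>a$.

For the interpolating variant, (3) and Assumption 4 give $|\hat F-F|\le4\lambda a$ at the spanner points. Taylor expansion of $\bar F$ then gives $|\hat F-F|\le(5d+7)\lambda a<u/\lambda$ on $X$. Again (4) follows from Assumption 3.

By (4), $V(x)-u<\hat V(x)<V(x)+2u$. Hence the grid maximizer survives step 4, and every survivor has $V(x)$ within $5u=\epsilon/2$ of the new $\hat v$. A union bound over grid points, thresholds and phases shows that the invariant holds throughout, except with probability $T^{-2}$.

**Regret.** Under the invariant, each query has regret at most $2\epsilon+\sqrt d/T\le C\epsilon$. The number of parts in step 2 is then at most $N(r,CM\epsilon)$, with $N$ defined in the original units. This quantity depends only on $f$, and its mean is at most $\lambda^C$ by Lemma 3.

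In Algorithm 1, $\operatorname{diam}(X)\le\sqrt a$. By Lemma 4, a phase contributes at most $\lambda^C\epsilon^{-3/2}$ to the expected regret. Summing over $\epsilon>T^{-2/5}$ gives $\lambda^CT^{3/5}$, and the remaining rounds add $CT^{3/5}$.

In the variant, every call has diameter zero, so a phase contributes at most $\lambda^C\epsilon^{-1}$. The total is $\lambda^C\sqrt T$.

Undoing the rescaling multiplies both bounds by $M$. ∎

## D. Proof of Theorem 3

Write $\bar x$ for the first coordinate of $x$, and let $q(x)=\langle W,x\rangle-\bar x^2$ with $W\sim\mathcal N(0,I_d)$. Regret is nonnegative, so we may restrict it to any event. We reveal $W$ to the learner and condition on a value with $x^\circ\triangleq W_1/2\in[1/4,3/4]$. This event has constant probability. Let $q^*=\max q$. The maximum of $q$ for a given $\bar x$ is $q^*-(\bar x-x^\circ)^2$.

**The prior for (a) and (b).** Let $\ell=\log T$, $\delta=\pi/n$ and $\kappa=\delta/(18\sqrt\ell)$, where the integer $n\le T$ is chosen below. Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, with $\psi(1/2)=1$ and $|\psi'|\le3$. Let $h$ be the $\pi$-periodic function with
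$$h(z)=\kappa\,\xi_j\,\psi(z/\delta-j)\quad\text{on the cell }[j\delta,(j+1)\delta),\qquad0\le j<n,$$
where the $\xi_j$ are independent standard normals.

Put $\bar\alpha=\min\{\alpha,1-\alpha\}$. With probability $2\bar\alpha$, let $Z$ be uniform on the circle $\mathbb R/2\pi\mathbb Z$, where
$$f(x,z)=q(x)+\sin(z-\bar x)+h(z).$$
The remaining mass sits at one extra point. There $f=q+4$ if $\alpha<1/2$, and $f=q-4$ if $\alpha>1/2$. Assumptions 1 and 2 hold with $\tau=1$ and $B$ depending only on $d$.

The event $\mathcal G=\{\max_j|\xi_j|\le3\sqrt\ell\}$ has probability at least $1-T^{-2}$. On it, $h$ is $\frac12$-Lipschitz and $|h|\le1$. Let $s$ be the distance from $z-\bar x$ to $\pi\mathbb Z$. Then
$$2s/\pi\le|\sin(z-\bar x)|\le s,\qquad|h(z)-h(\bar x)|\le s/2.$$
So $f(x,z)-q(x)-h(\bar x)$ has the sign of $\sin(z-\bar x)$, and its magnitude is between $s/8$ and $3s/2$. Therefore, on $\mathcal G$,
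$$V(x)=q(x)+h(\bar x),$$
and Assumption 3 holds with $\Lambda=3/\bar\alpha$.

**Reduction to finding a good cell.** Condition on $\mathcal G$, which keeps the $\xi_j$ independent. Put $\gamma=\ell^{-1/2}$. At least
$$m=\big\lfloor\sqrt{\kappa\gamma/2}/\delta\big\rfloor\asymp(\delta\ell)^{-1/2}$$
cell centers lie within $\sqrt{\kappa\gamma/2}$ of $x^\circ$. Our choices of $\delta$ will give $m\to\infty$.

Let $u$ be the upper $1/m$-quantile of $\mathcal N(0,1)$, so that $1\le u\le\sqrt\ell$ for large $T$. With probability at least $1/2$, one of these cells has $\xi_j>u$. In that case, $\max V\ge q^*+\kappa(u-\gamma/2)$.

Call cell $j$ *good* if $\xi_j>u-\gamma$. Since $u\gamma\le1$, the normal tail estimates show that a cell is good with probability $p\le C/m$. Let $j_t$ be the cell containing $\bar x_t$. If it is not good, then $V(x_t)\le q^*+\kappa(u-\gamma)$. Consequently,
$$\max_{t\le T}\mathbb P(j_t\text{ is good})\le1/4\quad\Longrightarrow\quad\mathrm{BR}_T\ge cT\delta/\ell.\tag{5}$$

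**(a)** The squared Hellinger distance is at most the KL divergence. Hence $Q'(A)\le2Q(A)+2\,\mathrm{KL}(Q\|Q')$ for all laws $Q,Q'$ and events $A$.

Let $\xi'$ be $\xi$ with its $j$-th coordinate independently resampled. Let $N_j$ count the queries whose $z_t$ lies in cell $j$ modulo $\pi$. The two objectives differ only at such queries, and by at most $\delta/3$. The chain rule for KL divergence gives
$$\mathbb P_{\xi'}(j_t=j)\le2\,\mathbb P_\xi(j_t=j)+\frac{\delta^2}{9\sigma^2}\,\mathbb E_\xi N_j.$$
Multiply by $\mathbb 1\{\xi_j'>u-\gamma\}$, which is independent of $\xi$. Taking expectations and summing over $j$ yields
$$\mathbb P(j_t\text{ is good})\le p\Big(2+\frac{T\delta^2}{9\sigma^2}\Big)\le C\sqrt{\delta\ell}\,(1+T\delta^2).$$
This is at most $1/4$ for $n=\lceil C'T^{2/5}\ell^{1/5}\rceil$ with $C'$ large. Now apply (5).

**(b)** Take $n=\lceil T^{1/3}\rceil$. We may drop the conditioning on $\mathcal G$, which changes probabilities by at most $T^{-2}$. Given $W$, the informative data are the pairs $(z_s,h(z_s)+\text{noise})$. These do not depend on the learner's choices.

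By a Chernoff bound, $N_j\le2T/n$ for all $j$ with probability $1-o(1)$. Given such locations, the posterior mean of $\xi_j$ at a fixed time is a centered normal variable with variance at most $N_j\kappa^2/\sigma^2\le C/\ell$. So all $n$ posterior means are at most a constant $C'$, with probability $1-o(1)$.

The posterior variances are at most one. Uniformly in $t$, it follows that
$$\mathbb P(j_t\text{ is good})\le\mathbb P\big(\mathcal N(0,1)>u-\gamma-C'\big)+o(1)=o(1).$$
Now apply (5).

**(c)** Let $P(z_0)=\alpha$, $P(z_1)=1-\alpha$ and $\kappa=\sigma/(4\sqrt{\alpha T})\le1/4$. For a standard normal $\xi$, set
$$f(x,z_0)=q(x)+\kappa\xi\cos(2\pi\bar x/\sqrt\kappa),\qquad f(x,z_1)=q(x)+1.$$
Assumptions 1 and 2 hold as claimed.

Condition on a value $|\xi|\in[1,2]$. Then CVaR equals $f(x,z_0)$. Some point within $\sqrt\kappa/2$ of $x^\circ$ has cosine equal to the sign of $\xi$, so the optimum is at least $q^*+3\kappa/4$. A round with $\xi\cos(2\pi\bar x_t/\sqrt\kappa)\le0$ thus has regret at least $3\kappa/4$.

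The KL divergence between the histories under $\xi$ and $-\xi$ is at most $8T\alpha\kappa^2/\sigma^2=1/2$. By Pinsker's inequality, each round is of this kind with probability at least $1/4$. ∎

## E. Proof of Theorem 4

Put $D=d+d_z$. The Matérn RKHS consists of restrictions of functions in $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm (Wendland, 2004). It contains the linear functions, so (G4) gives Assumption 2.

Since $\nu>2$, Kolmogorov's criterion gives sample paths in $C^{2+\vartheta}$ for some $\vartheta>0$. Fernique's theorem then gives Assumption 1. After enlarging $M$, we have $\|f\|_{C^{2+\vartheta}}\le M=C\sqrt{\log T}$ with probability at least $1-T^{-3}$.

It remains to verify the three conditions below with $\Lambda$ polylogarithmic in $T$. Corollary 1.1 and Theorem 2 then give the table. Distances are in the maximum norm. Fix a smooth $\chi$ supported in $(-1,1)^D$ and equal to one on $[-\frac12,\frac12]^D$.

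### E.1. Assumption 3, Part 2, for Every $d_z$

Fix $x$ and $b\in(0,1]$. If $F(x,V(x)+b)\ge(1+\alpha)/2$, the first inequality holds with a constant $\Lambda$.

Otherwise, the function $y=\min\{b,(f(x,\cdot)-V(x))_+\}$ takes each of the values $0$ and $b$ on a set of volume at least $c$. The $L^1$ Poincaré inequality on the cube gives
$$cb\le\int|\nabla y|\le CM\,P\big(V(x)<f(x,Z)<V(x)+b\big).$$
Since $F(x,V(x))\ge\alpha$, the first inequality follows with $\Lambda=CM$. The second is proved in the same way from $P(f(x,Z)<V(x))\le\alpha$.

### E.2. Assumption 3, Part 1, for $d_z\ge\nu$

We use the moment method for occupation measures (Geman & Horowitz, 1980). Fix $x$ and finitely many points $z_i$, and let $R(z)=\min\{1,\min_i|z-z_i|\}$.

The function $g=\chi((\cdot-(x,z))/R(z))$ equals one at $(x,z)$, vanishes at each $(x,z_i)$, and has $\|g\|_H\le CR(z)^{-\nu}$. For any coefficients $c_i$, the reproducing property gives
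$$1\le\|g\|_H\ \mathrm{sd}\Big(f(x,z)-\sum_ic_if(x,z_i)\Big).$$
Hence
$$\mathrm{sd}\big(f(x,z)\mid(f(x,z_i))_i\big)\ge cR(z)^\nu.\tag{6}$$

Let $Y=P(|f(x,Z)-v|\le2/T)$ and $q\in\mathbb N$. Write $\mathbb EY^q$ as an integral over $q$ points and condition successively. By (6), each integration contributes a factor of at most
$$\int\min\Big\{1,\frac C{TR(z)^\nu}\Big\}\,dP(z)\le\frac{Cq\log T}T,$$
where we used $d_z\ge\nu$.

Take $q=\lceil C'\log T\rceil$. Apply Markov's inequality on a grid of spacing $c/(MT)$ in $\mathcal D_x\times[-M-1,M+1]$. With probability at least $1-2T^{-3}$,
$$P(|f(x,Z)-v|\le1/T)\le C(\log T)^2/T\qquad\forall x,v.\tag{7}$$
Covering longer intervals by short ones proves part 1.

### E.3. Assumption 4 for $d_z\ge2\nu+1$

Choose a real function $\Phi$ with $\Phi(-\infty)=0$ whose derivative is a Schwartz function with Fourier transform equal to one on $[-1,1]$. Let $2^{-K}\in[1/T,2/T]$ and
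$$\bar F(x,v)=\int\Phi\big(2^K(v-f(x,z))\big)\,dP(z).$$
Both $\Phi'$ and $\Phi-\mathbb 1_{[0,\infty)}$ decay rapidly. So (7) gives the required bounds on $|\bar F-F|$ and $|\partial_v\bar F|$.

To bound the Hessian, put $\Psi(y)=\Phi(y)-\Phi(y/2)$, so that $\Phi(2^Ky)=\Phi(y)+\sum_{k=1}^K\Psi(2^ky)$. The first term contributes at most $CM^2$. Each entry of the Hessian of the $k$-th term is a combination, with coefficients of magnitude at most $a^{-2}$, of two integrals of the form
$$X=\int\Theta\Big(\frac{v-f(x,z)}a\Big)\,\omega(z)\,dP(z),\qquad a=2^{-k}.$$
Here $\Theta\in\{\Psi',\Psi''\}$, and $\omega$ is either $\partial_{x_i}f\,\partial_{x_j}f$ or $\partial_{x_i}\partial_{x_j}f$, evaluated at $x$.

For fixed $(x,v)$ and integer $q\ge2$, we prove
$$\|X\|_q\le Cq^2a^2\log T,\tag{8}$$
where $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm. Define $h$ by $h^\nu=C_1a\sqrt{\log T}$, with $C_1$ large. Gaussian moment bounds give $\|\sup|\omega|\|_{2q}\le Cq$. This proves (8) if $h>1$, so assume $h\le1$.

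**Cancellation between cubes.** Partition $\mathcal D_z$ by a grid of side $h$, and split the cubes into $2^{d_z}$ classes by the parity of their indices. Fix one class. For a cube $Q$ in it with center $z_Q$, put $g_Q=h^\nu\chi((\cdot-(x,z_Q))/h)$.

These functions have disjoint supports. Interpolating between $L^2$ and a Sobolev norm of integer order gives $\|\sum_Q\xi_Qg_Q\|_H\le C|\xi|$. By (G4), we may write $f=f^\circ+c_0\sum_Q\xi_Qg_Q$.

Let $X_Q$ be the part of the integral $X$ over $Q$. On $\{x\}\times Q$, we have $f=f^\circ+c_0h^\nu\xi_Q$, and $\omega$ depends only on $f^\circ$. So the $X_Q$ are independent given $f^\circ$.

The Fourier transform of $\Theta$ vanishes on $[-\frac12,\frac12]$. For a standard normal $\xi$, this gives
$$\sup_y|\mathbb E\,\Theta(y-A\xi)|\le Ce^{-A^2/8}.$$
With $A=c_0h^\nu/a$ and $C_1$ large, the conditional means of the $X_Q$ have total magnitude at most $CT^{-2}\sup|\omega|$.

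Apply symmetrization and Khintchine's inequality conditionally on $f^\circ$, then Cauchy–Schwarz, and sum over the classes. We obtain
$$\|X\|_q\le Cq^{3/2}\|S\|_q^{1/2}+CqT^{-2},\tag{9}$$
where
$$S=\iint_{|z-z'|\le h}\Big|\Theta\Big(\frac{v-f(x,z)}a\Big)\,\Theta\Big(\frac{v-f(x,z')}a\Big)\Big|\,dP(z)\,dP(z').$$

**Moments of $S$.** Write $\mathbb ES^q$ as an integral over $q$ pairs and condition successively. Define $R(z)$ relative to the points of all earlier pairs.

Pairs with $R(z)<2h$ have total measure at most $Cqh^{2d_z}$, and the integrand is bounded.

For the other pairs, multiply the bump used in (6) by a coordinate function centered at $z$, taking the coordinate in which $z'-z$ is largest. The product vanishes at $(x,z)$ and at all earlier points. It has magnitude $|z-z'|$ at $(x,z')$ and RKHS norm at most $CR(z)^{1-\nu}$. So, given $f(x,z)$ and the earlier values, $f(x,z')$ has standard deviation at least $c|z-z'|R(z)^{\nu-1}$.

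Together with (6), this bounds the conditional mean of the integrand by $Ca^2R(z)^{1-2\nu}/|z-z'|$. Each pair thus contributes a factor of at most
$$Cq\big(h^{2d_z}+a^2h^{d_z-1}\big)\le Cqh^{4\nu},$$
using $d_z\ge2\nu+1$ and $a\le h^\nu$. Hence $\|S\|_q\le Cqh^{4\nu}$. Since $a\ge1/T$, (9) now gives (8).

**Uniformity.** Sum (8) over $k$ and apply Markov's inequality with $q=\lceil C'\log T\rceil$. At each fixed $(x,v)$, we get $\|\nabla_x^2\bar F\|_{\rm op}\le C\log^4T$, except with probability $CT^{-C'}$ or when $\|f\|_{C^{2+\vartheta}}>M$.

When $\|f\|_{C^{2+\vartheta}}\le M$, the Hessian is Hölder continuous in $(x,v)$ with a constant polynomial in $T$. A union bound over a net of polynomial size therefore covers all $x$ and all $|v|\le M+1$, with failure probability at most $T^{-3}$ for $C'$ large. For larger $|v|$, the rapid decay of $\Phi'$ and $\Phi''$ bounds the Hessian by $CM^2$. This proves Assumption 4. ∎
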